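\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\A}{\mathbf{A}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\eye}{\mathbf{I}}
\newcommand{\avec}{\mathbf{a}}
\newcommand{\dv}{\mathbf{d}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\lb}{{\bar\ell}}
\DeclareMathOperator*{\med}{median}

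\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\begin{document}
\title{Learning Deeply-Sparse Representations at the Coupon-Collector Threshold of Each Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the deep sparse coding model, a sparse code passes through a cascade of column-sparse dictionaries and then through a dense one. Ba proved that all the dictionaries can be recovered from order $r_1^2\log r_1$ examples, where $r_1$ is the width of the deepest layer, given accurate initial estimates and widths that grow quadratically from layer to layer. He conjectured a coupon-collector lower bound of order $(r_1/s)\log r_1$, where $s$ is the sparsity of the code. We show that this is the true sample complexity, with leading constant one. With high probability, a polynomial-time algorithm that takes no initial estimates recovers every dictionary as soon as each deepest unit has been active once, and no estimator succeeds earlier. When $s\gg\log r_1$, this takes fewer examples than there are hidden units, which is impossible for an unstructured dictionary. The widths need only grow linearly, up to factors of sparsity and logarithms. Apart from constants, our one added hypothesis is that the columns of the sparse dictionaries have at least polylogarithmically many nonzero entries. We also prove that an intermediate sparse layer becomes learnable at its own coupon-collector time, and we give a version of the recovery theorem for deterministic codes.
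\end{abstract}

\section{Introduction}

\IEEEPARstart{H}{ierarchical} sparse models are among the few settings in which one can ask precisely how much data a deep architecture needs. Papyan, Romano and Elad~\cite{papyan} interpreted the forward pass of a ReLU network as sparse approximation in such a model. Ba~\cite{ba} took up the problem of learning the weights. In his model the data are
\begin{equation}
\Y=\A^{(L)}\cdots\A^{(2)}\A^{(1)}\X ,
\label{eq:model}
\end{equation}
where $\X\in\R^{r_1\times n}$ has random $s$-sparse columns, $\A^{(1)},\ldots,\A^{(L-1)}$ have random sparse columns, and $\A^{(L)}$ may be dense and overcomplete. His main result~\cite[Theorem 2]{ba} applies the alternating minimization of Agarwal et al.~\cite{altmin} once per layer. It needs order $r_1^2\log r_1$ examples, a close initial estimate at every layer, and widths satisfying $r_\ell\gtrsim r_{\ell+1}^2\log r_{\ell+1}$. He also conjectures a lower bound of order $(r_1/s)\log r_1$, and proposes an analogue for each layer.

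Stronger results than those of~\cite{altmin} are known for a single dictionary. Arora et al.~\cite{agmm} learn an incoherent dictionary with $r$ columns from $rs$ examples, up to logarithms. Ruetz and Schnass~\cite{ruetz} enlarge the basin of convergence of alternating minimization, and Novikov and White~\cite{novikov} reach almost linear sparsity for random dictionaries. For square dictionaries, order $r\log r$ examples suffice~\cite{sww,adamczak}. However, no result of this kind, applied to the product of the dictionaries, can go below $r_1$ examples. If $n<r_1$, then $\vv^{\mathrm T}\X=0$ for some $\vv\neq0$, and adding a small matrix $\uv\vv^{\mathrm T}$ to the product does not change the data.

Other works exploit sparsity of the dictionary. Arora et al.~\cite{abgm} and Neyshabur and Panigrahy~\cite{np} learn random networks in which all layers are sparse. Nguyen, Wong and Hegde~\cite{nwh} treat $L=2$ with a \emph{known orthonormal} $\A^{(2)}$. Up to logarithms, their sample bound is $r_1$ times the column sparsity of $\A^{(1)}$. The closest sample bound to ours is due to Murray and Tanner~\cite{mt}, who factor $\A\X$ from order $(r_1/s)\log^2r_1$ examples, with $s$ proportional to $r_1$. They observe this product directly, their $\A$ is a binary expander, and the subset sums of the nonzero entries of each code must be distinct. In Equation~\ref{eq:model}, the weights are signed reals, cancellations can occur, and $\A^{(1)}\X$ is hidden behind a cascade of unknown, non-invertible maps.

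After fixing notation (Section~\ref{sec:nottn}), we make the following contributions.

\noindent\textbf{The exact sample complexity of deep dictionary learning.} In Section~\ref{sec:deep} we show that all the dictionaries can be recovered, in polynomial time and without initialization, at the moment when the last unit of the deepest layer first becomes active. Recovery is impossible before then. This happens after $(r_1/s)(\log r_1+\mathcal O(1))$ examples.

\noindent\textbf{A threshold for each sparse layer.} The same theorem shows that the dictionaries from layer $\lb<L$ to layer $L$ become learnable when each unit of layer $\lb$ has been active, even if most deeper units have not been.

\noindent\textbf{A linear scaling law for the widths.} We replace quadratic growth of the widths by linear growth, up to factors of sparsity and logarithms. The depth can then be of order $\log r_1/\log\log r_1$, instead of $\log\log r_1$.

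\noindent\textbf{Recovery for deterministic codes.} We derive the recovery results from a theorem that uses no randomness in $\X$. It shows that the factor $\log r_1$ is a cost of drawing supports at random.

Section~\ref{sec:shallow} develops the shallow subroutine that we need. Existing guarantees do not apply to it as stated, because the hidden codes have dependent entries and dependent columns. Section~\ref{sec:conc} gives the probabilistic estimates, and Section~\ref{sec:disc} concludes. The proofs are in the appendix.

\section{Notation}
\label{sec:nottn}

Matrices and vectors are in bold. The columns of $\D$ are $\dv_p$, and the entries of a vector $\z_i$ are $z_{ip}$. A set used as a subscript selects entries of a vector or columns of a matrix. For matrices, $\|\cdot\|_2$, $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_1$ are the spectral, Frobenius and entrywise $\ell_1$ norms. We write $[m]=\{1,\ldots,m\}$. A matrix $\A$ satisfies RIP of order $k$ with constant $\delta$ if $|\|\A\x\|_2^2-\|\x\|_2^2|\le\delta\|\x\|_2^2$ for every $k$-sparse $\x$.

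The letter $C$ denotes positive constants that may change from line to line. They depend only on the parameters $M$ and $\lb$ of Section~\ref{sec:deep} (on $K$ and $\Delta$ in Proposition~\ref{prop:shallow}). The constant $C_0$ in our assumptions is chosen after all the others, and is sufficiently large. Running times count arithmetic operations on real numbers. Singular value decompositions and second-order cone programs are computed to the required accuracy by standard polynomial-time methods.

\section{Shallow Dictionary Learning without Initialization}
\label{sec:shallow}

\subsection{Deterministic conditions for recovery}

Let $\D\in\R^{d\times m}$ have unit columns, and put $\G=\D^{\mathrm T}\D$. Let $\y_i=\D\z_i$ for $i\in[n]$, where $\z_i$ is supported in a set $S_i$ of size at most $k\le m$. We learn $\D$ from the first $N$ examples and then decode all $n$. Put $\nu=Nk/m$. The conditions below involve integers $K,\Delta\ge1$ and a number $\epsilon>0$. In R1--R5, the examples range over $[N]$.

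\begin{itemize}
\item[(R1)] \textbf{Usage}: $|z_{ip}|\le K$. Each $p$ lies in at most $K\nu$ of the sets $S_i$, and $I_p=\{i:|z_{ip}|\ge1/K\}$ has at least $\nu/K$ elements.
\item[(R2)] \textbf{Lower $\ell_1$ bound}: $\sum_i|\ip{\vv}{\z_i}|\ge\nu\|\vv\|_1/(K\sqrt k)$ for all $\vv\in\R^m$.
\item[(R3)] \textbf{Spread}: $\big\|\sum_{i:\,p\in S_i}\sum_{q\in S_i\setminus\{p\}}\dv_q\dv_q^{\mathrm T}\big\|_2\le\epsilon\nu/k^2$ for all $p$.
\item[(R4)] \textbf{Local coherence}: $\sum_{p\in S_i\setminus\{q\}}|\G_{pq}|\le0.4$ for all $i$ and all $q\in[m]$.
\item[(R5)] \textbf{Inner products}: There is a symmetric matrix $\Hm$, with unit diagonal and at most $\Delta$ nonzero entries per row, such that $|\ip{\y_i}{\y_j}-\z_i^{\mathrm T}\Hm\z_j|\le1/(10K^4)$ for $i\ne j$.
\item[(R6)] \textbf{Decodability}: $\|\h_{S_i}\|_1\le\frac14\|\h\|_1+2k\|\D\h\|_2$ for all $\h\in\R^m$ and all $i\in[n]$.
\end{itemize}

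\subsection{The shallow algorithm}

Algorithm~\ref{alg:shallow} receives vectors $\tilde\y_i$ with $\|\tilde\y_i-\y_i\|_2\le\eta$, and solves each convex program to within $\eta$ of its optimum. Its parameters are
\[
\theta=\frac1{2K^2},\quad \theta'=\frac1{8K^4},\quad \rho=4K^2\Delta^2,\quad \omega=\frac{\epsilon^{1/4}}{\sqrt k},\quad \delta_0=\frac1{1000K^3\sqrt k}.
\]

\begin{algorithm}
\ForEach{pair $i\ne i'$ in $[N]$}{
Let $\Gamma(u)$ be the set of $j\in[N]\setminus\{i,i'\}$ with $|\ip{\tilde\y_j}{\tilde\y_i}|\ge u$ and $|\ip{\tilde\y_j}{\tilde\y_{i'}}|\ge u$. Skip the pair if $|\Gamma(\theta')|>2K\Delta\nu$\;
Let $\Omega$ be the set of $l\in[N]$ with $|\ip{\tilde\y_l}{\tilde\y_j}|\ge\theta$ for at least $\nu/(2K)$ indices $j\in\Gamma(\theta)\setminus\{l\}$\;
Compute a best approximation of rank at most $\rho$ to $\tilde\Y_\Omega$. Drop its columns of norm below $1/(2K)$ and normalize the rest\;
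Accept a normalized column if at least $\nu/(4K)$ of these columns lie within $8K\omega$ of it, up to sign\;
}
Among all accepted vectors, choose a maximal family $(\uv_p)$ with pairwise inner products of magnitude at most $1/2$\;
Put $\mathcal C=\{\D':\ip{\dv'_p}{\uv_p}=1,\ \|\dv'_p-\uv_p\|_2\le2\delta_0\ \forall p\}$, $\hat\D=(\uv_p)$ and $\hat\Z=0\in\R^{m\times N}$\;
Repeat $T$ times: replace $(\hat\D,\hat\Z)$ by a minimizer, over $\D'\in\mathcal C$ and $\Z'$, of
$\|\Z'\|_1+4\sqrt k\sum_{i\le N}\|\hat\D\z_i'+(\D'-\hat\D)\hat\z_i-\tilde\y_i\|_2$\;
Normalize the columns of $\hat\D$. For each $i\in[n]$, let $\hat\z_i$ minimize $\|\z'\|_1+4k\|\hat\D\z'-\tilde\y_i\|_2$\;
\KwOut{$\hat\D$ and $(\hat\z_i)_{i\le n}$}
\caption{ShallowDict$(\tilde\Y,m,k,N)$}
\label{alg:shallow}
\end{algorithm}

\begin{prop}[Recovery of one dictionary]
\label{prop:shallow}
For all $K,\Delta$ there is $\epsilon>0$ with the following property. Suppose that R1--R6 hold, $\epsilon\nu\ge1$, $N\le m^2$, $m\ge2$ and $\eta\le m^{-C}$. With $T=\lceil C\log(m/\eta)\rceil$, Algorithm~\ref{alg:shallow} returns $\D$ and all the $\z_i$, up to a common signed permutation of $[m]$, with error at most $m^C(1+\max_i\|\z_i\|_1)\eta$ in each column. For $\eta=0$ and $T=\infty$, the recovery is exact.
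\end{prop}

\noindent\underline{\textbf{Remark 1}}: Initialization from the common neighbors of two examples is due to~\cite{agm,aan}. The linearized $\ell_1$ problem was analyzed in~\cite{gs,gww}, and line 8 is a Gauss--Newton iteration at a sharp minimum, in the sense of~\cite{bf}. We adapt these ideas to conditions that hidden codes satisfy.

\section{Deep Sparse Signal Representations from Few Examples}
\label{sec:deep}

\subsection{Deep sparse generative model}

In Equation~\ref{eq:model}, let $L\ge2$, $\A^{(L)}\in\R^{d\times r_L}$, and $\A^{(\ell)}\in\R^{r_{\ell+1}\times r_\ell}$ with $s_{(\ell)}$-sparse columns for $\ell<L$. Following~\cite{ba}, we write
\[
\A^{(\ell\to L)}=\A^{(L)}\cdots\A^{(\ell)},\qquad \Y^{(\ell)}=\A^{(\ell)}\cdots\A^{(1)}\X,\qquad s_{\Y^{(\ell)}}=s\,s_{(1)}\cdots s_{(\ell)},
\]
with $\Y^{(0)}=\X$ and $s_{\Y^{(0)}}=s$. Unit $j$ of layer $\ell$ is \emph{active} in example $i$ if $\Y^{(\ell-1)}_{ji}\ne0$. We regard the examples as an infinite sequence, and define the coupon-collector time
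\[
\tau_\ell=\min\{n:\text{every unit of layer $\ell$ is active in one of the first $n$ examples}\}.
\]

Fix a target layer $1\le\lb\le L-1$, and put $\bar s=s_{\Y^{(\lb-1)}}$ and $k=\bar s\,s_{(\lb)}$. The problem of learning all the dictionaries is the case $\lb=1$, where $\bar s=s$ and $k=s\,s_{(1)}$. An estimator \emph{recovers layers $\lb,\ldots,L$} if it returns
\[
\hat\A^{(\ell)}=\Q_{\ell+1}^{-1}\A^{(\ell)}\Q_\ell,\qquad \ell=\lb,\ldots,L,
\]
where $\Q_{L+1}=\eye$ and every other $\Q_\ell$ is a permutation matrix times an invertible diagonal matrix. These matrices only relabel and rescale the hidden units.

\subsection{Learning the model by split factorization}

We do not begin by learning $\A^{(1\to L)}$. We split the cascade just above the target layer, as $\Y=\A^{(\lb+1\to L)}\Y^{(\lb)}$. The left factor has only $r_{\lb+1}$ columns, so few examples suffice to learn it. Its columns then serve as data for the layers above it, as in the forward factorization of~\cite{ba}. It remains to factor the sparse matrix $\Y^{(\lb)}=\A^{(\lb)}\Y^{(\lb-1)}$, although some units may have been active only once.

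Algorithm~\ref{alg:sparse} does this. It learns the frequently used columns by medians, subtracts them, and reads the other columns from the residual. Like the method of~\cite{mt}, it relies on coordinates covered by only one active column. Algorithm~\ref{alg:split} assembles the steps, with
\[
N(m,k,B)=\lceil C_1Bmk\log m\rceil .
\]
The constants $K,\Delta,\epsilon,C_1$ are fixed in Lemma~\ref{lem:codes}.

\begin{algorithm}
Put $\hat S_i=\{p:|\tilde\Z_{pi}|>\eta\}$. Call a pair $i\ne i'$ \emph{simple} if $0.9t\le|\hat S_i\cap\hat S_{i'}|\le1.1t$\;
\ForEach{simple pair $(i,i')$}{
Put $F=\hat S_i\cap\hat S_{i'}$ and $I=\{l:|F\cap\hat S_l|>t/2\}$. Skip the pair if this set $I$ has occurred before\;
Scan $I$ in increasing order, selecting an example if it forms a simple pair with each one already selected. Stop at $g$ selections, and skip the pair if there are fewer\;
Put $c_l=\med_{p\in F}\tilde\Z_{pl}/\tilde\Z_{pi}$ for $l\in I$, and $c_l=0$ otherwise\;
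Put $a_p=\med_{l\text{ selected}}\tilde\Z_{pl}/c_l$ for every $p$. Record $(\avec,\mathbf c)$\;
}
Subtract all recorded $\avec\mathbf c^{\mathrm T}$ from $\tilde\Z$, and set entries of magnitude at most $\sqrt\eta$ to zero\;
\KwOut{The recorded vectors $\avec$, and one residual column for each support of size exactly $t$ that occurs}
\caption{SparseFactor$(\tilde\Z,t,g)$, for input with entrywise error at most $\eta$}
\label{alg:sparse}
\end{algorithm}

\begin{algorithm}
Put $r=r_\lb$, $m=r_{\lb+1}$, $B=\lceil10\log m\rceil$, $N=N(m,k,B)$ and $g=\lceil20\log r/\log m\rceil$. Discard any examples after the first $r^2$\;
$(\hat\D^{(\lb+1)},\hat\Z)=\text{ShallowDict}(\sqrt{s_{(1)}\cdots s_{(\lb)}}\,\Y,m,k,N)$\;
$\hat\A^{(\lb)}=\text{SparseFactor}(\hat\Z,s_{(\lb)},g)$, scaled so that $\hat\D^{(\lb+1)}\hat\A^{(\lb)}$ has unit columns\;
\For{$\ell=\lb+1$ \KwTo $L-1$}{
$(\hat\D^{(\ell+1)},\sqrt{s_{(\ell)}}\hat\A^{(\ell)})=\text{ShallowDict}(\sqrt{s_{(\ell)}}\hat\D^{(\ell)},r_{\ell+1},s_{(\ell)},N(r_{\ell+1},s_{(\ell)},1))$, where the input columns are shuffled uniformly at random and the output codes are put back in order\;
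}
\KwOut{$\hat\A^{(\lb)},\ldots,\hat\A^{(L-1)}$ and $\hat\A^{(L)}=\hat\D^{(L)}$}
\caption{Split-factorization algorithm}
\label{alg:split}
\end{algorithm}

We now list our assumptions. Put $\Lambda=\log r_1$, $\kappa=\lceil C_0\Lambda^4\rceil$ and $d_*=r_L/\|\A^{(L)}\|_2^2$. For an overcomplete Gaussian dictionary or a tight frame, $d_*$ is of order $d$.

\begin{itemize}
\item[(C1)] \textbf{Outer dictionary}: $\A^{(L)}$ is fixed and satisfies RIP of order $2\kappa$ with constant $0.1$.
\item[(C2)] \textbf{Sparse matrices}: The columns of $\X$ and of $\V^{(\ell)}=\sqrt{s_{(\ell)}}\A^{(\ell)}$, $\ell<L$, are independent, with uniformly random supports of sizes $s$ and $s_{(\ell)}$. In each matrix, the nonzero values are i.i.d., independent of the supports, bounded in magnitude by $M$, and have second moment one. Those of $\V^{(\ell)}$ have mean zero.
\item[(C3)] \textbf{Sparsity}: $s_{(\ell)}\ge\kappa$ for $1\le\ell<L$, and $\max(k,\kappa^2,s_{(1)},\ldots,s_{(L-1)})\le d_*^{1/3}/C_0$.
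\item[(C4)] \textbf{Widths}: $r_\ell\ge C_0\bar s^2k\,r_{\ell+1}\log r_{\ell+1}$ for $\ell\le\lb$, and $r_\ell\ge C_0s_{(\ell)}r_{\ell+1}\log r_{\ell+1}$ for $\lb<\ell<L$.
\end{itemize}

As in~\cite{ba}, exact recovery refers to running the iterations to convergence ($\eta=0$, $T=\infty$). Our main result is the following.

\begin{thm}[Exact recovery at the coupon-collector time]
\label{thm:main}
Assume C1--C4, with $C_0=C_0(M,\lb)$ sufficiently large. Put $r=r_\lb$ and $\delta=C(r_L^{-1}+r^{-1/7})$. Let $n$ be deterministic, or any function of the sequence of codes $\Y^{(\lb-1)}$, such as $n=\tau_\lb$.
\begin{enumerate}
\item[(i)] $\Prob[\,n\ge\tau_\lb$ and Algorithm~\ref{alg:split} fails to recover layers $\lb,\ldots,L\,]\le\delta$.
\item[(ii)] For every estimator, $\Prob[\,n<\tau_\lb$ and it recovers layers $\lb,\ldots,L\,]\le\delta$.
\item[(iii)] For $0\le u\le\frac12\log r$,
\[
\Prob\Big[\big|\tau_\lb-\tfrac{r}{\bar s}\log r\big|>\tfrac{r}{\bar s}\,u\Big]\le Ce^{-u}.
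\]
\end{enumerate}
Given $0<\xi\le1/2$, the algorithm can be run in time polynomial in $d$, $r$ and $\log(1/\xi)$. Part (i) then holds with entrywise error at most $\xi$, on the event that the nonzero entries of $\A^{(\lb)}$ and of the codes used have magnitudes in $[\xi,1/\xi]$.
\end{thm}

Part (i) follows from a statement about deterministic codes. Take $\lb=1$, and $B,N,g$ as in Algorithm~\ref{alg:split}. For a unit $j$, scan in order the examples in which it is active. Select an example if $j$ is the only active unit it shares with each example already selected, and stop at $g$ selections. Call $j$ \emph{frequent} if $g$ examples are selected.

\begin{thm}[Exact recovery for deterministic codes]
\label{thm:det}
Let $\lb=1$, and assume C1--C4 except for the part of C2 concerning $\X$. Let $\X$ be a fixed matrix with $n$ columns, $N\le n\le r_1^2$, each with at most $s$ nonzero entries. Suppose that:
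\begin{itemize}
\item[(X1)] Within the first $N$ columns, all entries have magnitude at most $M$, at least $Ns/M$ entries have magnitude at least $1/M$, and each support meets fewer than $B$ others.
\item[(X2)] Every unit is frequent, or is active in an example whose other active units are all frequent.
\end{itemize}
Then Algorithm~\ref{alg:split} recovers all layers with probability at least $1-C/r_L$. The finite-accuracy statement of Theorem~\ref{thm:main} also holds.
\end{thm}

\noindent\underline{\textbf{Remark 2}}: Suppose that $r_1=sq$ for a prime $q\ge N$, and index the units by $\{0,\ldots,s-1\}\times\mathbb F_q$. For $0\le a<g$ and $b\in\mathbb F_q$, in lexicographic order, take as a code the indicator of $\{(u,au+b):0\le u<s\}$. The first $q$ supports are disjoint, any two share at most one unit, and each unit is in $g$ of them. Thus X1 and X2 hold with $n=gr_1/s$. If $r_1$ is polynomial in $r_2$, this is within a constant of the $r_1/s$ examples needed to activate every unit.

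\noindent\underline{\textbf{Comparison with forward factorization}}: Take $\lb=1$ and $s_{(\ell)}\ge\kappa$ for $1\le\ell<L$. Up to constants depending on $M$, assumptions A1--A7 of~\cite{ba} then imply ours. Assumption A1 at $\ell=L$ gives C1, and A3 and A4 give C2. The width condition A5b gives C4, since $s^2k\le k^3\le r_2$. Assumptions A2 and A4 bound the sixth power of each sparsity level by a small multiple of one of the ratios $r_\ell/\|\A^{(\ell\to L)}\|_2^2$. These ratios are of order $d_*$ by Equation~\ref{eq:spec} below, whose proof uses only C2 and $r_\ell\ge\kappa r_{\ell+1}$. This gives C3. Table~\ref{tab:cmp} compares the results.

\begin{table}[h]
\centering
\caption{Requirements for recovering all the dictionaries}
\label{tab:cmp}
\begin{tabular}{lll}
\hline
 & Theorem 2 of~\cite{ba} & Theorem~\ref{thm:main}, $\lb=1$\\
\hline
Examples & order $r_1^2\log r_1$ & $\tau_1\sim(r_1/s)\log r_1$, optimal\\
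Initial estimates & one per layer & none\\
Order of $r_1/(r_2\log r_2)$ & $r_2$ & $s^3s_{(1)}$\\
Order of $r_\ell/(r_{\ell+1}\log r_{\ell+1})$, $\ell\ge2$ & $r_{\ell+1}$ & $s_{(\ell)}$\\
RIP assumed for & every $\A^{(\ell\to L)}$ & $\A^{(L)}$ only\\
\hline
\end{tabular}
\end{table}

For example, take $L=2$, a Gaussian $\A^{(2)}$ with $r_2=2d$, $r_1=d^2$, $s_{(1)}=\kappa$, and $s$ as large as C3 allows. Both dictionaries are then recovered from $r_1^{5/6+o(1)}$ examples.

\noindent\underline{\textbf{Limitations}}: The theorems concern noiseless data, and their constants are large. They do not cover dictionaries with fewer than $\kappa$ nonzero entries per column. The sparse dictionaries must be random, as in the forward theorem of~\cite{ba} but not its backward counterpart. Finally, the best single-layer algorithms tolerate more than $d_*^{1/3}$ active units.

\section{Concentration Properties of Column-Sparse Random Matrices}
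\label{sec:conc}

Throughout this section we assume C1--C4 and put $\mu=\kappa^{-1/2}$. Until Lemma~\ref{lem:hidden}, $k$ may be any positive integer not exceeding $d_*^{1/3}/C_0$, and $r_L\le m\le r_1$. Since $d_*\le r_L/0.9$, all widths are large when $C_0$ is, and
\begin{equation}
k\le 2m^{1/3}/C_0,\quad \kappa\le m^{1/6},\quad k/\sqrt{d_*}\le\mu^2,\quad \mu\Lambda^2\le C_0^{-1/2},\quad L\le\Lambda .
\label{eq:sizes}
\end{equation}

\subsection{Standard inequalities}

Besides the scalar Chernoff and Hoeffding bounds, we use four facts.
\begin{itemize}
\item[(F1)] If adapted variables $W_i\in[0,b]$ have conditional means summing to at most $a$, then $\Prob[\sum W_i\ge2a+bu]\le e^{-u}$. If they are independent with means summing to $a$, then also $\Prob[\sum W_i\le a/2-bu]\le e^{-u}$. These follow from $e^w\le1+2w$ and $e^{-w}\le1-w/2$ on $[0,1]$.
\item[(F2)] (Matrix Chernoff~\cite{tropp}.) Let $\mathbf S$ be a sum of independent positive semidefinite $m\times m$ matrices of norm at most $b$, and let $a=\|\E\mathbf S\|_2$. Then $\Prob[\|\mathbf S\|_2\ge2a+bu]\le me^{-u}$. If $\E\mathbf S=a\eye$ and $0<\gamma\le1$, then $\Prob[\|\mathbf S-a\eye\|_2\ge\gamma a]\le2me^{-\gamma^2a/(3b)}$.
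\item[(F3)] (Hanson--Wright~\cite{rv}.) If $\vv$ has independent centered entries bounded by $M$, and $\Q$ has zero diagonal, then $\Prob[|\vv^{\mathrm T}\Q\vv|>Cu\|\Q\|_{\mathrm F}]\le2e^{-u}$ for $u\ge1$.
\item[(F4)] Draw independent uniform subsets of $[m]$ of total size at most $2k$, one element at a time. Each draw repeats an earlier element with conditional probability at most $4k/m$. Hence there are $u$ or more repeats with probability at most $(8k^2/m)^u\le m^{-u/3}$.
\end{itemize}

\subsection{Random supports and products of dictionaries}

\begin{defn}[Admissible dictionary]
Let $\D$ have $m$ unit columns and Gram matrix $\G$. Call $p\ne q$ \emph{partners} if $|\G_{pq}|>\mu$. Let $\G^\circ$ be $\G$ with its diagonal and its partner entries set to zero. We call $\D$ \emph{admissible} if
\begin{itemize}
\item[(D1)] $\|\D\|_2^2\le2m/d_*$;
\item[(D2)] for each $p$, the sum of $\G_{pq}^2$ over the partners $q$ of $p$ is at most $1/81$;
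\item[(D3)] $\|\h\|_\infty\le\mu\|\h\|_1+2\|\D\h\|_2$ for all $\h$.
\end{itemize}
\end{defn}

\begin{lem}[Random supports]
\label{lem:supp}
Let $\D$ be admissible. Let $U\subset[m]$ have a permutation-invariant law, with $|U|\le2k$. Let $U^*$ consist of the elements of $U$ that are within distance two of another element of $U$ in the partner graph. With probability at least $1-r_1^{-6}$,
\begin{gather}
\max_q\sum_{p\in U}|\G^\circ_{pq}|\le C\mu\Lambda,\qquad \sum_{p,q\in U}(\G^\circ_{pq})^2\le C\mu^2\Lambda^2,\qquad |U^*|\le C\Lambda,
\label{eq:supp}\\
\|\h_U\|_1\le\tfrac14\|\h\|_1+2|U|\,\|\D\h\|_2\quad\text{for all }\h .
\label{eq:nsp}
\end{gather}
With probability at least $1-m^{-6}$, fewer than $72$ elements of $U$ have a partner in $U$. With probability at least $1-m^{-4}$, no $q\in[m]$ has $10$ partners in $U$.
\end{lem}

\begin{lem}[Products]
\label{lem:prod}
With probability at least $1-C/r_1$, the following holds for every $\ell\le L$. The columns of $\A^{(\ell\to L)}$ have squared norms in $[0.8,1.2]$, normalizing them gives an admissible dictionary, and
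\begin{equation}
0.9/d_*\le\|\A^{(\ell\to L)}\|_2^2/r_\ell\le1.1/d_* .
\label{eq:spec}
\end{equation}
\end{lem}

\subsection{Properties of the hidden codes}

The next lemma verifies R1--R6 using only the randomness of one sparse dictionary. It allows each example to be rescaled, because the later calls in Algorithm~\ref{alg:split} see normalized columns.

\begin{lem}[Hidden codes satisfy R1--R6]
\label{lem:codes}
There are constants $K,\Delta,C_1$, depending only on $M$, with the following property, where $\epsilon$ is given by Proposition~\ref{prop:shallow}. Let $\D$ be admissible, and let $\W$ be a fixed diagonal matrix with entries in $[1/2,2]$. Let $\V$ have $m$ rows and $t$-sparse columns distributed like those of $\V^{(\ell)}$ in C2, with $t\ge\kappa$. Let $\x_1,\ldots,\x_n$ be fixed $s$-sparse vectors, with $k=st$. Suppose that they satisfy X1 for some integer $1\le B\le\lceil10\log m\rceil$, where $N=N(m,k,B)\le n\le r_1^2$. Then, with probability at least $1-C/m$, the vectors $\z_i=\sigma_i\W\V\x_i$ satisfy R1--R6 simultaneously for all scalars with $1/2\le|\sigma_i|\le2$.
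\end{lem}

Conditionally on $\A^{(1)},\ldots,\A^{(\lb-1)}$, the columns of $\X'=\V^{(\lb-1)}\cdots\V^{(1)}\X$ are i.i.d. This matrix is a multiple of $\Y^{(\lb-1)}$, and equals $\X$ if $\lb=1$. For one of its columns, let $\pi_j$ be the conditional probability that entry $j$ is nonzero, $\pi_{jj'}$ that entries $j$ and $j'$ both are, and $\pi_j^*$ that entry $j$ has magnitude at least $2^{-\lb}$.

\begin{lem}[Activity of the hidden units]
\label{lem:hidden}
Let $r=r_\lb$ and $k=\bar s\,s_{(\lb)}$. With probability at least $1-C/r$, for all $j\ne j'$,
\[
\Big|\frac{r\pi_j}{\bar s}-1\Big|\le\frac1\Lambda,\qquad \pi_{jj'}\le\frac{\pi_j}{\bar sk},\qquad \pi_j^*\ge(4M^2)^{-\lb}\,\frac{\bar s}{r}.
\]
\end{lem}

\section{Discussion}
\label{sec:disc}

We have shown that, under C1--C4, the only obstacle to learning the deep sparse model is a hidden unit that has never been active. This proves the coupon-collector bound conjectured in~\cite{ba} in this regime, and shows that an efficient algorithm attains it. It also describes how learning proceeds with depth: the sparse layers are acquired from the outside in, layer $\ell$ after about $(r_\ell/s_{\Y^{(\ell-1)}})\log r_\ell$ examples.

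Two questions remain open. One is whether the threshold persists when the number of active units is nearly linear in $d$. The other is what replaces it under noise of constant size, where a single occurrence of a unit cannot determine its weights accurately.

\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:shallow}}

In this proof, $\mathcal O(\cdot)$ hides constants that depend on $K$ and $\Delta$ but not on $\epsilon$. We take $\epsilon$ small enough for the comparisons below.

For $P\subset[m]$, let $\bar P=\{q:\Hm_{pq}\ne0\text{ for some }p\in P\}$. Then $P\subset\bar P$ and $|\bar P|\le\Delta|P|$. Testing R3 on $\dv_q$ shows that any two indices lie together in at most $\epsilon\nu/k^2$ of the sets $S_i$, $i\le N$. Therefore,
\begin{equation}
\text{if }|P|=\mathcal O(k),\text{ then only $\mathcal O(\epsilon\nu)$ of these sets contain two elements of }P.
\label{eq:two}
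\end{equation}
Since $\eta\le m^{-C}$, condition R5 gives $|\ip{\tilde\y_i}{\tilde\y_j}-\z_i^{\mathrm T}\Hm\z_j|<\theta'$ for $i\ne j$.

\noindent\underline{\textbf{Every accepted vector is close to a column of $\D$}}: Fix a pair $i\ne i'$. Put $\mathbf f=\Hm\z_i$, $\mathbf f'=\Hm\z_{i'}$, $Q=\bar S_i\cup\bar S_{i'}$ and
\[
P=\{q:\min(|f_q|,|f'_q|)\ge\theta/(2K)\}\subset Q .
\]
Call $j\notin\{i,i'\}$ \emph{plain} if $|S_j\cap Q|\le1$. By Equation~\ref{eq:two}, all but $\mathcal O(\epsilon\nu)$ examples are plain. If $S_j\cap Q$ is empty, then $j\notin\Gamma(\theta')$. If $S_j\cap Q=\{q\}$, then the two inner products tested in line 2 are within $\theta'$ of $f_qz_{jq}$ and $f'_qz_{jq}$. Hence $S_j$ meets $P$ for every plain $j\in\Gamma(\theta)$.

Also, for $q\in P$, every plain member of $I_q$ lies in $\Gamma(\theta')$, because $\theta/(2K^2)=2\theta'$. There are at least $\nu/(2K)$ such members, and they are distinct for distinct $q$. If the pair is not skipped, it follows that $|P|\le4K^2\Delta$, so $|\bar P|\le\rho$.

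Suppose that $S_l$ misses $\bar P$. Then $\bar S_l$ misses $P$. For a plain $j\in\Gamma(\theta)\setminus\{l\}$ with $|\ip{\tilde\y_l}{\tilde\y_j}|\ge\theta$, the set $S_j$ meets both $P$ and $\bar S_l$. There are $\mathcal O(\epsilon\nu)$ such $j$ by Equation~\ref{eq:two}, so $l\notin\Omega$.

For each $l\in\Omega$ we may therefore choose $q(l)\in S_l\cap\bar P$. Let $\Y_0$ have columns $z_{l,q(l)}\dv_{q(l)}$; its rank is at most $\rho$. For a unit vector $\uv$, Cauchy--Schwarz and R3 give
\[
\|\uv^{\mathrm T}(\Y_\Omega-\Y_0)\|_2^2\le K^2k\sum_{l\in\Omega}\ \sum_{q\in S_l\setminus\{q(l)\}}\ip{\uv}{\dv_q}^2\le K^2\rho\,\epsilon\nu/k .
\]
Since $N\eta^2\le\epsilon\nu/k$, we get $\|\tilde\Y_\Omega-\Y_0\|_2^2=\mathcal O(\epsilon\nu/k)$. Let $\Y_1$ be the approximation computed in line 4. Then $\Y_1-\Y_0$ has rank at most $2\rho$ and norm at most $2\|\tilde\Y_\Omega-\Y_0\|_2$. Hence $\|\Y_1-\Y_0\|_{\mathrm F}^2=\mathcal O(\epsilon\nu/k)$.

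Call a column of $\Y_1$ \emph{accurate} if it is within $\omega$ of the corresponding column of $\Y_0$. Only $\mathcal O(\sqrt\epsilon\,\nu)<\nu/(4K)$ columns are inaccurate. An accurate column that is not dropped is, after normalization, within $4K\omega$ of $\pm\dv_{q(l)}$. Every accepted vector is within $8K\omega$ of such a column, up to sign. It is therefore within $12K\omega\le\delta_0$ of some $\pm\dv_q$.

\noindent\underline{\textbf{Every column of $\D$ is found}}: Fix $p$, and let $I'_p=\{l\in I_p:S_l\cap\overline{\{p\}}=\{p\}\}$. This set omits $\mathcal O(\epsilon\nu)$ members of $I_p$, and $(\Hm\z_l)_p=z_{lp}$ for $l\in I'_p$. Choose $i\in I'_p$. By Equation~\ref{eq:two}, we can choose $i'\in I'_p\setminus\{i\}$ with $S_{i'}\cap\overline{\bar S_i}=\{p\}$. Then $\bar S_i\cap\bar S_{i'}=\overline{\{p\}}$. The set $S_j$ meets $\overline{\{p\}}$ for each plain $j\in\Gamma(\theta')$. Thus $|\Gamma(\theta')|\le K\Delta\nu+\mathcal O(\epsilon\nu)$, and the pair is not skipped.

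We have $p\in P$, and every plain member of $I_p$ lies in $\Gamma(\theta)$. Given $l\in I'_p$, all but $\mathcal O(\epsilon\nu)$ of these members $j$ satisfy $S_j\cap\bar S_l=\{p\}$, and then $|\z_j^{\mathrm T}\Hm\z_l|=|z_{jp}z_{lp}|\ge2\theta$. So $I'_p\subset\Omega$. Apply the previous argument with $q(l)=p$ for $l\in I'_p$. At least $\nu/(4K)$ of these columns are accurate. They are not dropped, and after normalization they are within $8K\omega$ of each other up to sign, so they are accepted.

By R1 and R4, $|\G_{pq}|\le0.4$ for $p\ne q$. Line 6 therefore keeps exactly one vector for each column of $\D$. After a signed permutation, $\|\uv_p-\dv_p\|_2\le\delta_0$ for all $p$.

\noindent\underline{\textbf{The refinement contracts}}: Here $\Z$ denotes the first $N$ codes. Let $\mathbf J=\mathrm{diag}(\ip{\uv_p}{\dv_p})$, whose entries lie in $[0.99,1]$. Put $\D^*=\D\mathbf J^{-1}\in\mathcal C$ and $\Z^*=\mathbf J\Z$. For $\D'\in\mathcal C$ and any $\Z'$, define
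\[
\mathbf E=(\D'-\D^*)\mathbf J,\qquad \h_i=\mathbf J^{-1}(\z'_i-\z_i^*),\qquad \mathbf b_i=\D\h_i+\mathbf E\z_i,
\]
\[
\mathcal H=\sum_i\|\h_i\|_1,\quad \mathcal H_S=\sum_i\|(\h_i)_{S_i}\|_1,\quad \mathcal B=\sum_i\|\mathbf b_i\|_2,\quad \mathcal E=\frac{\nu}{\sqrt k}\sum_p\|\ev_p\|_2 ,
\]
where $\ev_p$ are the columns of $\mathbf E$. Apply R2 to $\vv=\mathbf E^{\mathrm T}\boldsymbol\gamma$ and average over a standard Gaussian vector $\boldsymbol\gamma$. This gives
\begin{equation}
\mathcal E\le K\sum_i\|\mathbf E\z_i\|_2\le K(\mathcal H+\mathcal B).
\label{eq:E}
\end{equation}
Since $\ev_p\perp\uv_p$, we have $|\ip{\dv_p}{\ev_p}|\le\delta_0\|\ev_p\|_2$. Use this for the terms $q=p$ below, and Cauchy--Schwarz with R1 and R3 for the others:
\[
\sum_i\|\D_{S_i}^{\mathrm T}\mathbf E\z_i\|_1\le K\sum_p\sum_{i:\,p\in S_i}\sum_{q\in S_i}|\ip{\dv_q}{\ev_p}|\le\big(K^2\delta_0\sqrt k+K^{3/2}\sqrt\epsilon\big)\mathcal E\le0.01(\mathcal H+\mathcal B).
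\]
By R4 and Gershgorin's theorem, $\|\D_{S_i}\|_2^2\le2$, so $\|\D_{S_i}^{\mathrm T}\mathbf b_i\|_1\le\sqrt{2k}\|\mathbf b_i\|_2$. Restrict the identity $\h_i=(\eye-\G)\h_i+\D^{\mathrm T}\mathbf b_i-\D^{\mathrm T}\mathbf E\z_i$ to $S_i$, and use R4 on its first term. We obtain $\mathcal H_S\le0.41\mathcal H+1.5\sqrt k\,\mathcal B$. Therefore,
\begin{equation}
\|\Z'\|_1-\|\Z^*\|_1\ge0.99\mathcal H-2\mathcal H_S\ge0.17\mathcal H-3\sqrt k\,\mathcal B .
\label{eq:sharp}
\end{equation}

Let $\hat\h_i$ and $\hat{\mathcal H}$ be the corresponding quantities for the current iterate. We have
\[
\hat\D\z'_i+(\D'-\hat\D)\hat\z_i-\y_i=\mathbf b_i+(\hat\D-\D^*)(\z'_i-\z_i^*)+(\D'-\hat\D)(\hat\z_i-\z_i^*).
\]
Corresponding columns of two members of $\mathcal C$ differ by at most $4\delta_0$. So the residual in line 8 is within $4\delta_0(\|\h_i\|_1+\|\hat\h_i\|_1)+\eta$ of $\mathbf b_i$. Compare the objective at the new iterate $(\D',\Z')$ with its value at $(\D^*,\Z^*)$. Equation~\ref{eq:sharp} gives
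\[
0.17\mathcal H+\sqrt k\,\mathcal B\le16\delta_0\sqrt k\,(\mathcal H+2\hat{\mathcal H})+9\sqrt kN\eta .
\]
Since $\delta_0\sqrt k\le10^{-3}$, this implies $\mathcal H+\mathcal B\le\hat{\mathcal H}/4+60\sqrt kN\eta$. Initially $\hat{\mathcal H}\le KkN$. By Equation~\ref{eq:E}, after $T$ iterations and normalization the columns of $\hat\D$ have error at most $\eta'=m^C\eta$. If $\eta=0$, the error tends to zero geometrically.

\noindent\underline{\textbf{Decoding}}: Put $\h=\z'-\z_i$. By R6, $\|\z'\|_1-\|\z_i\|_1\ge\frac12\|\h\|_1-4k\|\D\h\|_2$. The objective in line 9 at $\z'$ therefore exceeds its value at $\z_i$ by at least
\[
(\tfrac12-4k\eta')\|\h\|_1-8k(\eta'\|\z_i\|_1+\eta).
\]
The assumed bound on $\eta$ can be taken small enough that $4k\eta'\le1/4$. The stated error bound follows. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:supp}}

We may embed $U$ in a uniformly random set of size $2k$, which we reveal one element at a time. It suffices to prove Equation~\ref{eq:supp} and the last two assertions for this larger set.

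By D1, the average of $\G_{pq}^2$ over $p$ is at most $2/d_*$. For fixed $q$, the terms $|\G^\circ_{pq}|\le\mu$ therefore have conditional means summing to at most $Ck/\sqrt{d_*}\le C\mu^2$. Fact F1 and a union bound over $q$ give the first bound in Equation~\ref{eq:supp}. On that event, revealing an element increases the double sum by at most $C\mu^2\Lambda$. Truncate the increments at this level. Their conditional means sum to at most $Ck^2/d_*\le C\mu^4$, so F1 gives the second bound.

Consider any graph on $[m]$ of maximum degree at most $b$. If $2u$ elements of $U$ have a neighbor in $U$, then $U$ spans a forest with $u$ edges. There are at most $(2k^2)^u$ such forests on the $2k$ positions. Revealing each tree from its root shows that each occurs with probability at most $(2b/m)^u$. The total probability is at most $(4k^2b/m)^u$.

By D2, each index has at most $\kappa/81$ partners. For the graph joining indices within distance two, take $b=\kappa^2$. Then $4k^2b/m\le1/e$, which gives $|U^*|\le C\Lambda$. For the partner graph, take $b=\kappa$ and $u=36$. Then $4k^2b/m\le m^{-1/6}$, which gives the assertion about $72$ elements. The probability that some $q$ has $10$ partners in $U$ is at most $m(2k\kappa/m)^{10}\le m^{-4}$.

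Finally, we deduce Equation~\ref{eq:nsp} for the original set $U$. Use D3 on $U^*$. For $p\in U\setminus U^*$, use $|h_p|\le\|\D\h\|_2+\sum_{q\ne p}|\G_{pq}||h_q|$. Each $q$ has at most one partner in $U\setminus U^*$, and partner entries have magnitude at most $1/9$. Hence
\[
\|\h_U\|_1\le(1/9+C\mu\Lambda)\|\h\|_1+2|U|\,\|\D\h\|_2,
\]
and $1/9+C\mu\Lambda\le1/4$ by Equation~\ref{eq:sizes}. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:prod}}

Put $\gamma=1/(100\Lambda)$. For $\ell<L$, the matrix $\A^{(\ell)}\A^{(\ell)\mathrm T}$ is a sum of independent terms of norm at most $M^2$, and its mean is $(r_\ell/r_{\ell+1})\eye$. Since $r_\ell/r_{\ell+1}\ge\kappa$, F2 shows that its eigenvalues are within a factor $1\pm\gamma$ of $r_\ell/r_{\ell+1}$, except with probability $r_1^{-2}$. Multiplying over at most $\Lambda$ layers gives Equation~\ref{eq:spec}. Together with the bound on column norms, this gives D1. We prove the remaining claims by downward induction on $\ell$.

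\noindent\underline{Base case}: Let $\D$ be the normalized $\A^{(L)}$. By C1, $\|\D\uv\|_2^2/\|\uv\|_2^2\in[9/11,11/9]$ for nonzero $\kappa$-sparse $\uv$. By polarization, $|\ip{\D\uv}{\D\vv}|\le\frac19\|\uv\|_2\|\vv\|_2$ for disjointly supported $\kappa$-sparse vectors. Thus the squares of any $\kappa$ off-diagonal entries in a row of $\G$ sum to at most $1/81$. In particular an index has fewer than $\kappa$ partners, and D2 holds.

For D3, split $\h$ into blocks $\h_0,\h_1,\ldots$ of $\kappa$ entries, in order of decreasing magnitude. Then $\sum_{j\ge1}\|\h_j\|_2\le\mu\|\h\|_1$. Expanding $\ip{\D\h_0}{\D\h}$ gives $\frac9{11}\|\h_0\|_2\le\sqrt{11/9}\,\|\D\h\|_2+\frac\mu9\|\h\|_1$, which implies D3.

\noindent\underline{Induction}: Condition on $\A^{(\ell+1\to L)}=\D\W$, with $\D$ admissible and $\W$ the diagonal matrix of column norms. Put $t=s_{(\ell)}$, let $\vv_j$ be the columns of $\V^{(\ell)}$, and put $\z_j=\W\vv_j$. The Gram entries of $\A^{(\ell\to L)}$ are $\z_j^{\mathrm T}\G\z_l/t$.

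Fix $j,l$, possibly equal, and apply Lemma~\ref{lem:supp} to the union $U$ of the two supports. Given the supports, $\z_j^{\mathrm T}\G^\circ\z_l$ is a quadratic form in the nonzero values, with zero diagonal and Frobenius norm at most $C\mu\Lambda$. By F3, it has magnitude at most $C\mu\Lambda^2$. Partner entries contribute at most $C|U^*|^2\le C\Lambda^2$. If $j\ne l$, then F4 gives $|\ip{\z_j}{\z_l}|\le C\Lambda$. Hoeffding's inequality gives $|\|\vv_j\|_2^2/t-1|\le C\sqrt{\Lambda/t}\le\gamma$. Each of these estimates fails with probability at most $Cr_1^{-6}$, so we may take a union bound over pairs and layers.

Since $C\Lambda^2/t\le\gamma$, each end of the range of squared column norms moves by at most $3\gamma$ per layer. Starting from $[0.9,1.1]$, the range stays inside $[0.8,1.2]$. The normalized off-diagonal Gram entries have magnitude at most $C\Lambda^2\mu^2\le\mu$. So there are no partners, and $|h_p|\le\|\D'\h\|_2+\mu\|\h\|_1$ for the new normalized dictionary $\D'$. This proves D2 and D3. \hfill$\blacksquare$

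\subsection{Proof of Lemma~\ref{lem:codes}}

Let $S_i$ be the union of the supports of the columns of $\V$ used by $\x_i$. The sets $S_i$ and $S_i\cup S_j$ have permutation-invariant laws. We have $\nu\ge C_1Bk^2\log m$, and $N\le m^2$ when $C_0$ is large. By X1 and greedy coloring, $[N]$ splits into $B$ classes, within each of which the $\x_i$ have disjoint supports. The pairs $(S_i,\V\x_i)$ are independent within a class. The factors $\sigma_i$ and $\W$ change the constant in R1 and R2 by at most a factor of four, so we omit them for those two conditions.

\noindent\underline{R1}: By F4, except with probability $Nm^{-10/3}$, no coordinate is covered more than $10$ times in any of the first $N$ examples. Then $|z_{ip}|\le10M^2$. We have $\sum_i\Prob[p\in S_i]\le\nu$. A nonzero value of $\V$ has magnitude at least $1/2$ with probability at least $3/(4M^2)$. Considering the events in which exactly one active column covers $p$, we get from X1
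\[
\sum_{i\le N}\Prob\Big[|z_{ip}|\ge\frac1{2M}\Big]\ge\frac{Ns}{M}\cdot\frac tm\Big(1-\frac km\Big)\frac3{4M^2}\ge\frac{\nu}{2M^3}.
\]
Apply F1 in each class with $u=3\log m$, and add. The additive errors total $3B\log m\le3\nu/k^2$, which proves R1.

\noindent\underline{R2}: Given the supports, $\ip{\vv}{\z_i}$ is a sum of at most $k$ independent centered terms. By symmetrization, Khintchine's inequality and Cauchy--Schwarz, its mean absolute value is at least $1/(C\sqrt k)$ times the sum of those of the terms. A nonzero value of $\V$ has mean magnitude at least $1/M$. Hence
\[
\sum_{i\le N}\E|\ip{\vv}{\z_i}|\ge\frac{t\|\vv\|_1}{Cm\sqrt k}\sum_{i\le N}\|\x_i\|_1\ge\frac{\nu\|\vv\|_1}{C\sqrt k}.
\]
We make this uniform in $\vv$ by the contraction argument of~\cite{adamczak}. For a class $I$, let
\[
\Phi_I=\sup_{\|\vv\|_1\le1}\sum_{i\in I}\big(\E|\ip{\vv}{\z_i}|-|\ip{\vv}{\z_i}|\big).
\]
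Symmetrization and contraction~\cite[Lemma 6.3 and Theorem 4.12]{lt} give $\E e^{\lambda\Phi_I}\le\E\exp(4\lambda\|\sum_{i\in I}\varepsilon_i\z_i\|_\infty)$, with independent random signs $\varepsilon_i$. Take $\lambda=1/(4M^2k)$. Then $4\lambda|z_{ip}|\le1$ always, and $\E z_{ip}^2\le M^2k/m$. Since $\cosh x\le1+x^2$ on $[-1,1]$,
\[
\E e^{\lambda\Phi_I}\le2m\exp(16\lambda^2M^2|I|k/m).
\]
So $\Phi_I\le4|I|/m+16M^2k\log m$, except with probability $2m^{-3}$. The sum over classes is at most $C\nu/k$. Since $k\ge\kappa$ is large, R2 follows. This fixes $K$.

\noindent\underline{R4 and R6}: By Lemma~\ref{lem:supp} and a union bound, each $q$ has at most nine partners in each $S_i$ with $i\le N$. By D2 and Cauchy--Schwarz, they contribute at most $1/3$ to the sum in R4. The other entries contribute at most $C\mu\Lambda\le0.01$. Condition R6 is Equation~\ref{eq:nsp}, with a union bound over $n\le r_1^2$ examples.

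\noindent\underline{R5}: Put $\mu_1=1/(20\cdot72^2K^6)$, which exceeds $\mu$ for large $C_0$. Let $\Hm$ keep the entries of $\G$ of magnitude greater than $\mu_1$. By D2, we may take $\Delta=\mu_1^{-2}$. Apply Lemma~\ref{lem:supp} to $U=S_i\cup S_j$, for at most $m^4$ pairs. The matrix $\G-\Hm-\G^\circ$ is supported on partner pairs, so it contributes at most $72^2K^2\mu_1=1/(20K^4)$ to $\ip{\y_i}{\y_j}$.

Given the supports, write $\W\V\x_i=\mathbf P_i\vv$, where $\vv$ lists the nonzero values of $\V$. Each column of $\mathbf P_i$ has at most one nonzero entry, in the row where that value sits, and each row has at most ten. So $\|\mathbf P_i\|_2\le C$. The matrix $\mathbf P_i^{\mathrm T}\G^\circ\mathbf P_j$ has zero diagonal and, by Equation~\ref{eq:supp}, Frobenius norm at most $C\mu\Lambda$. By F3, except with probability $r_1^{-6}$, we have $|\z_i^{\mathrm T}\G^\circ\z_j|\le C\mu\Lambda^2\le1/(20K^4)$. This proves R5. Now that $K$ and $\Delta$ are fixed, so is $\epsilon$.

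\noindent\underline{R3}: Fix $p$. On R4, the term contributed by each example has norm at most $2$; replace it by zero whenever its norm is larger. Since $\Prob[p,q\in S_i]\le(k/m)^2$ for $q\ne p$, its mean has norm at most $(k/m)^2\|\D\|_2^2\le2k^2/(md_*)$. Apply F2 in each class, on the column space of $\D$, with $u=4\log m$. Summing over classes bounds the norm in R3 by
\[
\frac{4\nu k}{d_*}+8B\log m\le\Big(\frac4{C_0^3}+\frac8{C_1}\Big)\frac{\nu}{k^2}.
\]
Taking $C_1\ge16/\epsilon$ and $C_0$ large proves R3, and also gives $\epsilon\nu\ge1$. All the failure probabilities sum to at most $C/m$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:hidden}}

Define $\pi_j,\pi_{jj'},\pi_j^*$ in the same way at each layer $\ell\le\lb$, with threshold $2^{-\ell}$. Put $\bar\pi_\ell=s_{\Y^{(\ell-1)}}/r_\ell$ and $\beta_\ell=\kappa^{\ell-1}/(\bar s^2k)\le1/(\bar sk)$. We show by induction that
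\[
|\pi_j/\bar\pi_\ell-1|\le\ell/\Lambda^2,\qquad \pi_{jj'}\le\beta_\ell\pi_j,\qquad \pi_j^*\ge(4M^2)^{-\ell}\bar\pi_\ell .
\]
By C4, $\bar s/r\le\beta_1/C_0$. For $\ell=1$, the claims follow from $\pi_j=s/r_1$, $\pi_{jj'}\le\pi_js/r_1$ and $\pi_j^*\ge3\pi_j/(4M^2)$.

Suppose that they hold at layer $\ell<\lb$. Let $P_p$ be the support of row $p$ of $\V^{(\ell)}$, and let $P_p^*$ consist of its positions of magnitude at least $1/2$. The mean of $|P_p|$ is $\lambda=r_\ell s_{(\ell)}/r_{\ell+1}\ge C_0\beta_1^{-1}\log r_{\ell+1}$. The columns of $\V^{(\ell)}$ are independent, and $\sum_{j'\ne j}\pi_{jj'}\le s_{\Y^{(\ell-1)}}\pi_j$. So Chernoff's bound and F1 give, with probability at least $1-C/r_{\ell+1}$, for all $p\ne q$ and all $j$,
\begin{gather*}
\big||P_p|-\lambda\big|\le\lambda/\sqrt k,\qquad |P_p^*|\ge\lambda/(2M^2),\qquad |P_p\cap P_q|\le2\lambda\bar s/r+3\log r_{\ell+1}\le\beta_1\lambda,\\
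\sum_{j'\in P_q\setminus\{j\}}\pi_{jj'}\le(2\bar s/r+3\Lambda\beta_\ell)\pi_j\le4\Lambda\beta_\ell\pi_j .
\end{gather*}
Unit $p$ of layer $\ell+1$ is active if exactly one unit of $P_p$ is active, and is inactive if none is. Put $\Sigma_p=\sum_{j\in P_p}\pi_j$, and mark the probabilities at layer $\ell+1$ with a tilde. Then
\begin{gather*}
(1-4\Lambda\beta_\ell)\Sigma_p\le\tilde\pi_p\le\Sigma_p,\qquad
\tilde\pi_{pq}\le\sum_{j\in P_p\cap P_q}\pi_j+4\Lambda\beta_\ell\Sigma_p\le C\Lambda\beta_\ell\tilde\pi_p,\\
\tilde\pi^*_p\ge\sum_{j\in P_p^*}(\pi_j^*-4\Lambda\beta_\ell\pi_j)\ge\frac{\lambda}{4M^2}(4M^2)^{-\ell}\bar\pi_\ell .
\end{gather*}
We have $\lambda\bar\pi_\ell=\bar\pi_{\ell+1}$, $C\Lambda\le\kappa$, and $k^{-1/2}+4\Lambda\beta_\ell\le1/(2\Lambda^2)$. This completes the induction. The lemma follows because $\lb\le\Lambda$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:det}}

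\noindent\underline{\textbf{The calls to ShallowDict}}: We first take $\eta=0$. Condition on $\A^{(2\to L)}=\D\W$ with the properties in Lemma~\ref{lem:prod}. The matrix $\V^{(1)}$ is independent of it. By Lemma~\ref{lem:codes} and Proposition~\ref{prop:shallow}, the first call returns $\hat\D^{(2)}=\A^{(2\to L)}\Q_2$ and $\hat\Z=\Q_2^{-1}\V^{(1)}\X$, except with probability $C/r_2$.

Suppose that $\hat\D^{(\ell)}=\A^{(\ell\to L)}\Q_\ell$, with $\ell<L$. The next input is $\A^{(\ell+1\to L)}\V^{(\ell)}\Q_\ell$. By Lemma~\ref{lem:prod}, the nonzero entries of $\Q_\ell$ have magnitudes in $[1/2,2]$. Whatever order the earlier calls produced, the fresh shuffle presents the columns of $\V^{(\ell)}$ in a uniform order that is independent of the dictionaries. (If an earlier call failed, define this order to be the shuffle itself.) Condition on this order and on $\A^{(\ell+1\to L)}$. Lemma~\ref{lem:codes} applies with $s=B=1$ and with distinct standard basis vectors as codes. So the call returns $\A^{(\ell+1\to L)}\Q_{\ell+1}$ and $\Q_{\ell+1}^{-1}\V^{(\ell)}\Q_\ell$, outside an event of probability $C/r_{\ell+1}$. The widths grow at least geometrically, so these probabilities sum to at most $C/r_L$.

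\noindent\underline{\textbf{Two properties of the supports}}: Write $t=s_{(1)}$ and $m=r_2$. Let $\vv_j$ be the columns of $\Q_2^{-1}\V^{(1)}$, with supports $J_j$. The following properties do not depend on the order of the rows.
\begin{itemize}
\item[(E1)] For any two examples, possibly equal, at most $t/100$ coordinates lie in two or more of the sets $J_j$ with $j$ active in either example.
\item[(E2)] For each frequent $j$ and each $p\in[m]$, fewer than half of the $g$ examples selected for $j$ have an active unit $j'\ne j$ with $p\in J_{j'}$.
\end{itemize}
By F4, E1 fails with probability at most $n^2m^{-t/300}\le1/r_1$. The selected examples depend only on $\X$, and they share no unit other than $j$. So the $g$ events in E2 are independent, each of probability at most $k/m$. Thus E2 fails with probability at most $r_1m\,2^g(k/m)^{g/2}\le r_1^2m^{-g/4}\le1/r_1$.

\noindent\underline{\textbf{The call to SparseFactor}}: Assume E1 and E2. Outside the exceptional coordinates of E1, the set $\hat S_i\cap\hat S_{i'}$ agrees with the union of the $J_j$ over the units shared by $i$ and $i'$. Its size is therefore at most $0.01t$ if they share no unit, in $[0.99t,1.01t]$ if they share one, and at least $1.98t$ if they share more. So a pair is simple exactly when it shares one unit $j$, and then $|F\triangle J_j|\le0.01t$.

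For such a pair, apply E1 to $i$ and any example $l$. If $j$ is active in $l$, then $|F\cap\hat S_l|\ge0.98t$. Otherwise $|F\cap\hat S_l|\le0.02t$. Thus $I$ is the set of examples in which $j$ is active. This set determines $j$, since it contains a pair sharing only $j$. Line 4 reproduces the selection in the definition of a frequent unit. As $g\ge2$, every frequent unit arises from a simple pair. Hence the algorithm makes exactly one record for each frequent unit, and no others.

For $l\in I$, at least $0.98t$ coordinates of $F$ are covered by $j$ alone in both $i$ and $l$. Therefore $c_l=\X_{jl}/\X_{ji}$. By E2, $\avec=\X_{ji}\vv_j$. So $\avec\mathbf c^{\mathrm T}$ is exactly the contribution of unit $j$ to $\hat\Z$.

Each residual column is now the contribution of the non-frequent units active in that example. It has no nonzero entries if there are none, exactly $t$ if there is one, and at least $1.98t$ if there are more. By X2, each non-frequent unit is alone in some residual column. By E1, distinct units have distinct supports. The output therefore contains exactly one nonzero multiple of each $\vv_j$, as required.

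\noindent\underline{\textbf{Finite accuracy}}: Suppose that the nonzero products $|v_{jp}\X_{jl}|$ lie in $[\zeta,1/\zeta]$, and that the input of SparseFactor has entrywise error at most $\eta\le\zeta^{16}/(Cs^2)$. Then $\hat S_i$ still contains every coordinate covered exactly once, and no uncovered coordinate. This is all that the counting arguments used. If a strict majority of a list is within some distance of a number, then so is its median. Hence $c_l$, $a_p$ and the residual entries have errors at most $C\eta\zeta^{-3}$, $C\eta\zeta^{-6}$ and $Cs\eta\zeta^{-8}\le\sqrt\eta$, respectively. Since $2\sqrt\eta<\zeta$, the threshold classifies the residual columns as before. The final normalization is stable by Lemma~\ref{lem:prod}.

Under the stated bound on magnitudes we may take $\zeta=\xi^2/r_1$. By the above and Proposition~\ref{prop:shallow}, each of the at most $L$ calls multiplies the error by at most $(r_1/\xi)^C$. Start with tolerance $(\xi/r_1)^{C'L}$ for a large constant $C'$, and give each later call the error bound of its input as its tolerance. The final error is at most $\xi$. Since $L\le\log r_1$, the running time is polynomial in $d$, $r_1$ and $\log(1/\xi)$. \hfill$\blacksquare$

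\subsection{Proof of Theorem~\ref{thm:main}}

For parts (iii) and (i), condition on $\A^{(1)},\ldots,\A^{(\lb-1)}$ satisfying Lemma~\ref{lem:hidden}. The columns of $\X'$ are then i.i.d. We use $\sum_{j\ne j'}\pi_{jj'}\le\bar s^2$ and $\bar s\le r^{1/3}$.

\noindent\underline{\textbf{Part (iii)}}: Let $n'=(r/\bar s)(\log r+v)+\mathcal O(1)$ be an integer, with $|v|\le\frac12\log r$. Unit $j$ is inactive in all of the first $n'$ examples with probability $q_j=(1-\pi_j)^{n'}$. By Lemma~\ref{lem:hidden}, this is within a constant factor of $e^{-v}/r$. Taking $v=u$, a union bound gives the upper tail.

Since $n'\pi_{jj'}\le1/2$, two units are both never active with probability
\[
(1-\pi_j-\pi_{j'}+\pi_{jj'})^{n'}\le q_jq_{j'}(1+2\pi_{jj'})^{n'}\le q_jq_{j'}(1+4n'\pi_{jj'}).
\]
Take $v=-u$, and apply Chebyshev's inequality to the number of units that are never active. This number is zero with probability at most $Ce^{-u}+Cn'\bar s^2/r^2\le Ce^{-u}$. This gives the lower tail.

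\noindent\underline{\textbf{Part (i)}}: The matrix $\X'$ is independent of $\A^{(\lb)},\ldots,\A^{(L)}$. These layers satisfy the assumptions of Theorem~\ref{thm:det}, with $\bar s$ in place of $s$. It suffices to verify X1 and X2 for $\X'$, with $M$ replaced by a constant depending on $M$ and $\lb$. The algorithm uses the constants of Lemma~\ref{lem:codes} for this larger value.

By F4, except with probability $CNm^{-10/3}\le C/m$, no coordinate is covered more than ten times at any of the layers $2,\ldots,\lb$ in the first $N$ examples. The entries of these columns of $\X'$ are then bounded by $(10M)^{\lb}$. The number of entries of a column with magnitude at least $2^{-\lb}$ lies in $[0,\bar s]$, and has mean at least $(4M^2)^{-\lb}\bar s$. By Hoeffding's inequality, there are at least $N\bar s/C$ such entries in all, except with probability $1/m$.

Given one of the first $N$ columns, the expected number of the others that meet its support is at most $2N\bar s^2/r\le B/4$, by C4. By F1, this number reaches $B$ with probability at most $e^{-B/2}\le m^{-5}$. Thus X1 holds with probability at least $1-C/m$.

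For X2, put $n_-=\lfloor0.85(r/\bar s)\log r\rfloor$ and $n_+=\lceil1.5(r/\bar s)\log r\rceil$. By C4, $N\le n_-\le n_+\le r^2$. By part (iii), $n_-\le\tau_\lb\le n_+$ except with probability $Cr^{-1/7}$. Call a unit \emph{rare} if it is not frequent within the first $n_-$ examples. We show that none of the first $n_+$ examples is likely to have two rare active units.

Fix $l\le n_+$ and $j\ne j'$, and condition on an example $l$ in which both are active. Run the selections for $j$ and $j'$ together. As long as neither has finished, each excludes at most $g\bar s$ other units. The next example, unless it is $l$, is therefore selected for at least one of the two with conditional probability at least
\[
(1-g/k)(\pi_j+\pi_{j'})-\pi_{jj'}\ge1.99\,\bar s/r .
\]
Hence the probability that both units are rare is at most the probability that a binomial variable of mean $a\ge1.69\log r$ is less than $2g$. By Chernoff's bound, this is at most $e^{-a}(ea/(2g))^{2g}\le r^{-1.6}$, because $g\le21\log r/\log m$ and $m$ is large. Summing over $l$, $j$ and $j'$ gives a probability of at most
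\[
n_+\,r^{-1.6}\sum_{j\ne j'}\pi_{jj'}\le2\bar s\,r^{-0.6}\log r\le r^{-1/7}.
\]

Outside these events, consider any number of examples that is at least $\tau_\lb$. Every unit that is not rare is frequent. Every rare unit is active in one of the first $\tau_\lb\le n_+$ examples, and the other active units of that example are not rare. So X2 holds. Condition on $\X'$, which fixes $n$, and apply Theorem~\ref{thm:det} to the first $\min(n,r^2)$ columns. This proves part (i) and the finite-accuracy statement.

\noindent\underline{\textbf{Part (ii)}}: Condition on $\Y^{(\lb-1)}$, with $n<\tau_\lb$, and let $j$ be the first unit that is inactive in all $n$ examples. Condition also on the randomness of the estimator, and on all the dictionaries except for column $\avec_j$ of $\A^{(\lb)}$. The data, and hence the output, are now fixed, while $\avec_j$ keeps its original law. By Lemma~\ref{lem:prod}, we may assume that $\A^{(\lb+1\to L)}=\D\W$ with $\D$ admissible.

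Recovery requires one of the $r$ columns of $\hat\A^{(L)}\cdots\hat\A^{(\lb)}$ to be a nonzero multiple of $\D\W\avec_j$. Call a support of size $t=s_{(\lb)}$ \emph{good} if it satisfies Equation~\ref{eq:nsp}. If $\uv$ and $\uv'$ have good supports and $\D\uv=\D\uv'$, then $\|\uv-\uv'\|_1\le\frac12\|\uv-\uv'\|_1$, so $\uv=\uv'$. Thus each of the $r$ columns is compatible with at most one good support. By Lemma~\ref{lem:supp}, the conditional probability of recovery is at most
\[
r\binom{m}{t}^{-1}+r_1^{-6}\le r2^{-t}+r_1^{-6}\le1/r .
\]
This proves part (ii). \hfill$\blacksquare$

\end{document}
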